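\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ct}{{\mathcal{T}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\E}{{\mathbb{E}}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Capacity of Semantic Private Information Retrieval with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the capacity formula of Nomeir, Aytekin and Ulukus for semantic private information retrieval from $N$ replicated servers, any $T<N$ of which may collude. The $K$ messages have arbitrary positive priors and arbitrary lengths, taken up to a common scaling. Our scheme indexes the downloaded symbols by the points of a stack of $K$-dimensional cubes. Decoding is one polynomial interpolation on each axis-parallel line, and the download is counted in one step, with no multiplicities to solve for. Over a field with at least $N$ elements, a trimmed cube attains the capacity without any scaling whenever all lengths are multiples of $N^{K-1}$.
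\end{abstract}

\section{Introduction}
Private information retrieval (PIR) originates in \cite{chor}. A user wants one of $K$ messages, all of which are stored at each of $N$ servers, and the servers must not learn which one. For messages of equal length, \cite{c_pir} determined the best ratio of message length to download. In \cite{c_tpir}, any $T$ servers are allowed to pool their queries (TPIR), and the capacity is shown to be $(1+\rho+\cdots+\rho^{K-1})^{-1}$, where $\rho=T/N$. Other optimal TPIR schemes were later given in \cite{zhang_xu,xu_zhang,lifting}. For $T=1$, a particularly simple optimal scheme was found in \cite{tsc}.

Semantic PIR, in which the messages have different lengths $L_1\geq\cdots\geq L_K$ and different priors, was introduced in \cite{semantic_pir} and solved there for $T=1$. In \cite{sem_tpir}, Nomeir, Aytekin and Ulukus showed that with $T$ colluding servers (Sem-TPIR) the capacity is $\E[L]/\sum_k\rho^{k-1}L_k$. Their scheme is built for lengths divisible by $N^K$. It downloads sums over every subset of the messages, with multiplicities that have to be determined. This takes nested binomial sums, the inverse of a $K\times K$ matrix, and a proof of integrality and positivity. The MDS codes used vary with the subset and with the desired message.

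Here we reprove this theorem without any of those steps. A downloaded symbol is indexed by a layer number and a word of $K$ digits in $\{0,\ldots,N-1\}$. The digit sum names the server, and the $k$th message can take part only if the $k$th digit is at least $T$. Decoding, privacy and the download cost are all read off from this layout. No earlier PIR result is assumed, not even the equal-length case.

Several ingredients are borrowed. Hiding the queries behind random invertible matrices and MDS-coding the interference are due to \cite{c_tpir}. The closest scheme is that of \cite{xu_zhang}, for equal lengths, which uses a single code of length $N$ and leaves $T$ positions of each codeword free of the desired message. Assigning words to servers by digit sum and varying the digit of the desired message come from \cite{tsc}, where $T=1$ and only one random line is queried. Charging each sum to its longest message appears, for $T=1$, in the second scheme of \cite{semantic_pir}. Our contribution is the layout that combines these ideas for all $T$ and for unequal lengths. The converse is the standard recursion of \cite{c_tpir}, arranged as in \cite{zhang_xu}, and we claim no novelty for it.

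\section{Problem Formulation}\label{sec:model}
Let $1\leq T<N$ and $\rho=T/N$. We index the servers by $\Z_N=\{0,\ldots,N-1\}$ and the messages by $[K]=\{1,\ldots,K\}$. The messages are independent uniform column vectors $W_k\in\F_q^{L_k}$, with $L_1\geq\cdots\geq L_K$. Entropies are in $q$-ary units, and $W_{1:k}=(W_1,\ldots,W_k)$. As in \cite{semantic_pir}, message $k$ is requested with probability $p_k>0$.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q_n^{[\theta]})_{n\in\Z_N}$ with
\begin{align}
I(W_{1:K};Q^{[\theta]})=0.\label{indep}
\end{align}
Server $n$ applies a fixed function $\varphi_n$ and returns
\begin{align}
A_n^{[\theta]}=\varphi_n(Q_n^{[\theta]},W_{1:K}).\label{answer}
\end{align}
The answers $A^{[\theta]}=(A_n^{[\theta]})_{n\in\Z_N}$ must allow exact decoding,
\begin{align}
H(W_\theta\mid A^{[\theta]},Q^{[\theta]})=0.\label{decode}
\end{align}
The queries to any set $\ct$ of $T$ servers must be independent of the requested index. Since the priors are positive, this is the equality of distributions
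\begin{align}
Q_\ct^{[\theta]}\sim Q_\ct^{[\theta']},\qquad \theta,\theta'\in[K].\label{private}
\end{align}

The download $D_\theta$ is the expected total length of the answers, where each answer has a length determined by its query. Our results hold equally for the cost $D_\theta=\sum_nH(A_n^{[\theta]})$ used in the converse of \cite{sem_tpir}. The rate is
\begin{align}
R=\frac{\E[L]}{\E[D]}=\frac{\sum_kp_kL_k}{\sum_kp_kD_k}.
\end{align}
As usual in PIR, the messages may be taken long enough to be subpacketized. Formally, the capacity $C_{\text{Sem-TPIR}}$ is the supremum of $R$ over all schemes satisfying \eqref{indep}--\eqref{private} for the lengths $mL_1,\ldots,mL_K$, with $m$ any positive integer. In \cite[Remark~3]{sem_tpir}, the same purpose is served by assuming that $N^K$ divides every $L_k$. Corollary~\ref{cor:exact} covers that setting with $m=1$.

\begin{remark}\label{rem:law}
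By \eqref{indep}, \eqref{answer} and \eqref{private}, the joint distribution of $(Q_\ct^{[\theta]},A_\ct^{[\theta]},W_{1:K})$ is the same for all $\theta$ when $|\ct|\leq T$. Hence, for either cost, $D_\theta$ does not depend on $\theta$, and
\begin{align}
\E[D]=D_1\geq\sum_nH(A_n^{[1]}\mid Q_n^{[1]})\geq H(A^{[1]}\mid Q^{[1]}).\label{cost}
\end{align}
\end{remark}

\section{Main Result}
Define
\begin{align}
D^*=\sum_{k=1}^K\rho^{k-1}L_k,\qquad B=(N-T)N^{K-1}.
\end{align}
Formula \eqref{capacity} below is the main theorem of \cite{sem_tpir}.

\begin{theorem}\label{main}
Let $1\leq T<N$, let $L_1\geq\cdots\geq L_K$, and let all priors be positive. Every scheme has $\E[D]\geq D^*$. If $q\geq N$ and $B$ divides every $L_k$, then some scheme always downloads exactly $D^*$ symbols. Consequently, for all lengths and every finite field, the capacity defined in Section~\ref{sec:model} is
\begin{align}
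C_{\text{Sem-TPIR}}=\frac{\E[L]}{L_1+\frac TNL_2+\cdots+\left(\frac TN\right)^{K-1}L_K}.\label{capacity}
\end{align}
\end{theorem}

The scheme is given in Section~\ref{sec:scheme}, its privacy is proved in Section~\ref{sec:privacy}, and the lower bound is proved in Section~\ref{sec:converse}. These imply \eqref{capacity} because $\E[L]/D^*$ is unchanged by scaling. Indeed, choose $r$ with $q^r\geq N$, take $m=rB$, and read each group of $r$ symbols as an element of $\F_{q^r}$.

\section{Corollaries and Discussions}
We record what can be done when the lengths may not be scaled. The first statement is a corollary of the construction and is proved in Remark~\ref{rem:trim}. It includes all the lengths treated in \cite{sem_tpir}.

\begin{corollary}\label{cor:exact}
If $q\geq N$ and $N^{K-1}$ divides every $L_k$, then some scheme downloads exactly $D^*$ symbols, and so has rate \eqref{capacity}.
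\end{corollary}

For equal lengths, Corollary~\ref{cor:exact} is already contained in \cite{xu_zhang}.

\begin{corollary}
If $q\geq N$, then for arbitrary lengths some scheme downloads fewer than $D^*+N^K$ symbols.
\end{corollary}

To see this, pad each message with zeros up to the nearest multiple of $B$. Our scheme works for every value of the messages, and the padding costs less than $B/(1-\rho)=N^K$ symbols.

One could also obtain achievability by cutting the messages into slices of equal length and running a known TPIR scheme on each slice. This leaves the main work inside the TPIR scheme. That of \cite{c_tpir} assigns multiplicities and MDS codes to the subsets of messages. That of \cite{xu_zhang} solves a system of recurrences and builds locator matrices, separately for $N\geq2T$ and $N<2T$. The single rule \eqref{layout} below replaces both the slicing and this bookkeeping.

\section{Achievable Scheme}\label{sec:scheme}
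Let $L_k=\ell_kB$, so that $\ell_1\geq\cdots\geq\ell_K$, and fix distinct elements $\alpha_0,\ldots,\alpha_{N-1}$ of $\F_q$. Call a digit in $\Z_N$ \emph{low} if it is less than $T$, and \emph{high} otherwise.

\emph{Step 1 (Layout):} A \emph{cell} is a pair $c=(t,u)$ with $t\in[\ell_1]$ and $u\in\Z_N^K$. It belongs to server $(u_1+\cdots+u_K)\bmod N$. We say that $c$ \emph{contains} $k$, and write $k\in c$, if
\begin{align}
t\leq\ell_k\quad\text{and}\quad u_k\text{ is high}.\label{layout}
\end{align}
Exactly $\ell_k(N-T)N^{K-1}=L_k$ cells contain $k$. The layout is public and does not depend on $\theta$.

A \emph{$\theta$-line} consists of the $N$ cells obtained by varying $u_\theta$ while fixing $t$ and the other digits. The $\theta$-lines partition the cells, and each of them has three evident properties:
\begin{itemize}
\item[(a)] it has exactly one cell $c_n$ at each server $n$;
\item[(b)] each $k\neq\theta$ is contained in all of its cells or in none;
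\item[(c)] at least $T$ of its cells do not contain $\theta$.
\end{itemize}

\emph{Step 2 (Queries and answers):} The user privately draws independent, uniformly random invertible matrices $S_k\in\F_q^{L_k\times L_k}$, $k\in[K]$. Label the rows of $S_k$ as $s_k(c)$, where $c$ runs over the cells containing $k$. For $k\in c$, define a query vector $v_k(c)$ as follows. For the desired message,
\begin{align}
v_\theta(c)=s_\theta(c).\label{desired}
\end{align}
For $k\neq\theta$, on each $\theta$-line $c_0,\ldots,c_{N-1}$ whose cells contain $k$,
\begin{align}
v_k(c_n)=\sum_{i=0}^{T-1}\alpha_n^i\,s_k(c_i),\qquad n\in\Z_N,\label{undesired}
\end{align}
where $0^0=1$. Each server receives the vectors $v_k(c)$ of its own cells, in lexicographic order of $(c,k)$. For each of its nonempty cells, it returns the symbol
\begin{align}
y(c)=\sum_{k\in c}v_k(c)W_k.
\end{align}
For an empty cell nothing is sent, and the user sets $y(c)=0$.

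\emph{Step 3 (Decoding):} Fix a $\theta$-line. By (b) and \eqref{undesired}, there is a polynomial $f$ of degree less than $T$ such that
\begin{align}
y(c_n)=\begin{cases}
f(\alpha_n),&\theta\notin c_n,\\
f(\alpha_n)+s_\theta(c_n)W_\theta,&\theta\in c_n.
\end{cases}
\end{align}
By (c), the user knows $T$ values of $f$, so it can interpolate $f$ and subtract it. Doing so on every $\theta$-line yields all entries of $S_\theta W_\theta$, and hence $W_\theta$.

It remains to count the nonempty cells. We sort them by the smallest index they contain. A cell containing $k$ has $t\leq\ell_k\leq\ell_j$ for all $j<k$. Its smallest index is therefore $k$ exactly when $u_1,\ldots,u_{k-1}$ are all low. This holds for a fraction $\rho^{k-1}$ of the $L_k$ cells containing $k$. Thus, the number of downloaded symbols is
\begin{align}
\sum_{k=1}^K\rho^{k-1}L_k=D^*.\label{count}
\end{align}

\begin{remark}[Proof of Corollary~\ref{cor:exact}]\label{rem:trim}
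This remark is not needed for Theorem~\ref{main}. Steps 2 and 3 and Section~\ref{sec:privacy} use only two facts about the fixed layout. First, $L_k$ cells contain $k$. Second, for each $\theta$, the cells containing an index other than $\theta$ can be partitioned into sets satisfying (a)--(c). Cells containing only $\theta$ are read directly.

Build the layout with $\ell_k=L_k/N^{K-1}$, and keep only the nonempty cells whose first high digit equals $T$. Replacing the first high digit by another high digit does not change which indices a cell contains. Hence all counts are divided by $N-T$. There remain $L_k$ cells containing $k$, and $D^*$ cells in total.

Let a kept cell $c$ contain an index other than $\theta$, and let $j$ be the smallest such index. If $j<\theta$, the whole $\theta$-line through $c$ is kept, and we use it. If $j>\theta$, all digits before position $j$, except possibly $u_\theta$, are low. We then bend the line: fix $t$ and the other digits, and let $(u_\theta,u_j)$ run through
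\begin{align*}
(0,T),(1,T),\ldots,(T,T),(T,T+1),\ldots,(T,N-1).
\end{align*}
These $N$ cells are kept and include $c$. Their digit sums are consecutive, $u_j$ stays high, and $u_\theta$ is low in the first $T$ of them. This gives (a)--(c). In both cases every cell of the set produces that same set, so the sets form the required partition.
\end{remark}

\section{Illustrative Examples}
\subsection{Example 1}
Take $N=3$, $T=2$, $K=2$, $q=3$, $\alpha_n=n$, and $(L_1,L_2)=(6,3)$. Then $B=3$, $(\ell_1,\ell_2)=(2,1)$, and the only high digit is $2$. Write $a_0,a_1,a_2,a_0',a_1',a_2'$ for the entries of $S_1W_1$, and $b_0,b_1,b_2$ for those of $S_2W_2$. Table~\ref{tab} lists the $D^*=8$ nonempty cells.

\begin{table}[h]
\centering
\caption{Answers in Example 1.}
\label{tab}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|}
\hline
Server & Cell $(t,u)$ & $\theta=1$ & $\theta=2$\\
\hline
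  & $(1,12)$ & $b_0$ & $b_0$\\
0 & $(1,21)$ & $a_0$ & $a_0$\\
  & $(2,21)$ & $a_0'$ & $a_0'$\\
\hline
1 & $(1,22)$ & $a_1+(b_0+b_1)$ & $(a_0+a_1)+b_1$\\
  & $(2,22)$ & $a_1'$ & $a_0'+a_1'$\\
\hline
  & $(1,02)$ & $b_0+2b_1$ & $b_2$\\
2 & $(1,20)$ & $a_2$ & $a_0+2a_1$\\
  & $(2,20)$ & $a_2'$ & $a_0'+2a_1'$\\
\hline
\end{tabular}
\end{table}

For $\theta=1$, the cells $(1,02)$ and $(1,12)$ determine the interference $b_0+b_1$ in $(1,22)$. For $\theta=2$, the cells $(1,20)$ and $(1,21)$ determine the interference $a_0+a_1$ there.

\subsection{Example 2}
The first example of \cite{sem_tpir} has $N=4$, $T=3$, $K=3$, and lengths $(192,128,64)$. Here $B=16$, so the three messages occupy the first $12$, $8$ and $4$ layers of a stack of $4\times4\times4$ cubes. The numbers of cells with smallest index $1$, $2$ and $3$ are $192$, $96$ and $36$. The download is $324$ symbols, as in \cite{sem_tpir}, and the field $\F_4$ suffices.

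\section{Privacy Proof}\label{sec:privacy}
Fix a set $\ct$ of $T$ servers, and let $r_k$ be the number of their cells that contain $k$. This number does not depend on $\theta$. The vectors $v_k(c)$ sent to $\ct$, in their fixed order, are the rows of $M_kS_k$. Here $M_k$ is a nonrandom $r_k\times L_k$ matrix determined by $\theta$ and $\ct$.

The matrix $M_k$ has full row rank. For $k=\theta$, its rows are distinct unit vectors by \eqref{desired}. For $k\neq\theta$, by (a) and \eqref{undesired}, each $\theta$-line containing $k$ contributes the invertible Vandermonde block $(\alpha_n^i)_{n\in\ct,\,0\leq i<T}$, and different lines use disjoint rows and columns.

Append rows to $M_k$ to obtain an invertible matrix $\widetilde M_k$. Then $\widetilde M_kS_k$ is again a uniformly random invertible matrix. Thus, for every $\theta$, the matrix $M_kS_k$ is distributed as the first $r_k$ rows of $S_k$. Since $S_1,\ldots,S_K$ are independent, \eqref{private} follows.

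\section{Converse Proof}\label{sec:converse}
Consider any scheme satisfying \eqref{indep}--\eqref{private}, with any field and any lengths.

\begin{lemma}\label{lem:switch}
For all $k,\theta,\theta'\in[K]$,
\begin{align}
H(A^{[\theta]}\mid W_{1:k},Q^{[\theta]})\geq\rho\,H(A^{[\theta']}\mid W_{1:k},Q^{[\theta']}).\label{switch}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $|\ct|=T$. By \eqref{indep} and \eqref{answer},
\begin{align}
H(A_\ct^{[\theta]}\mid W_{1:k},Q^{[\theta]})=H(A_\ct^{[\theta]}\mid W_{1:k},Q_\ct^{[\theta]}),
\end{align}
and by Remark~\ref{rem:law} this quantity does not depend on $\theta$. With $Z=(W_{1:k},Q^{[\theta']})$, the left side of \eqref{switch} is therefore at least
\begin{align}
H(A_\ct^{[\theta']}\mid Z)\geq\sum_{n\in\ct}H(A_n^{[\theta']}\mid A_0^{[\theta']},\ldots,A_{n-1}^{[\theta']},Z),
\end{align}
where we used the chain rule and added conditioning. Now average over $\ct$, as in the usual proof of the inequalities of Han and Shearer. Each $n$ lies in a fraction $\rho$ of the sets $\ct$, so by the chain rule the right side averages to $\rho H(A^{[\theta']}\mid Z)$.
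\end{IEEEproof}

Let $g_k=H(A^{[k]}\mid W_{1:k-1},Q^{[k]})$ for $k\in[K]$, and let $g_{K+1}=0$. Then
\begin{align}
g_k&=H(W_k,A^{[k]}\mid W_{1:k-1},Q^{[k]})\label{g1}\\
&=L_k+H(A^{[k]}\mid W_{1:k},Q^{[k]})\label{g2}\\
&\geq L_k+\rho\,g_{k+1}.\label{g3}
\end{align}
Here \eqref{g1} follows from \eqref{decode}, and \eqref{g2} from \eqref{indep} and the independence of the messages. Inequality \eqref{g3} is Lemma~\ref{lem:switch} with $(\theta,\theta')=(k,k+1)$ when $k<K$, and is trivial when $k=K$. Iterating it and using \eqref{cost} gives
\begin{align}
\E[D]\geq g_1\geq L_1+\rho L_2+\cdots+\rho^{K-1}L_K=D^*,
\end{align}
which completes the proof of Theorem~\ref{main}.

\end{document}
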